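# A Trimmed k-Nearest Neighbors Estimator Attaining the Local Hellinger Modulus of the Functional Expectile Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the expectile-based shortfall of a real response given a functional covariate, from independent observations. The known *k*-nearest neighbors (kNN) rate concerns a fixed level and needs exponential moments and Lipschitz continuity in the threshold. We assume only that the conditional law at the target curve has a mean and that the conditional law is Hölder continuous there in Hellinger distance, with known smoothness. The error of a trimmed kNN estimator is then bounded, almost completely and simultaneously at all levels in (0,1), by a local modulus of continuity. A two-point lower bound for all estimators matches this bound at every law and level, up to constant factors in the modulus and its radius. We compute the modulus up to absolute constants when enough mass lies on each side of the threshold. Under Hölder conditions on partial moments and the survival function, and with a second moment only, we also recover the known rate at almost every level, uniformly in the number of neighbors and without continuity in the threshold.

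**Keywords:** kNN estimator; expectile; expected shortfall; functional data; almost complete convergence; Hellinger modulus; trimming

## 1. Introduction

The expectile shortfall is the mean loss beyond an expectile. Alamari, Almulhim, Kaid and Laksaci [1] estimated it from functional covariates by kNN smoothing. Their main theorem gives the almost complete (a.co.) rate

$$\phi^{-1}(k/n)^b+\sqrt{\ln n/k},\tag{1}$$

where $\phi$ describes the small-ball probability and $b$ is a Hölder exponent. They also give a version uniform in the number of neighbors (UCNN). The level is fixed, the response satisfies Bernstein's moment condition, and the tail expectation is Lipschitz in the threshold. These conditions leave out heavy tails, rough conditional laws and levels close to one. This paper determines what replaces (1) without them.

Nonparametric estimation of the quantile-based shortfall goes back to [2], and its functional version to [3]. Expectiles were introduced in [4], related to the shortfall in [5], and estimated from functional data in [6]. Pointwise and uniform a.co. rates for the functional expectile shortfall are also given in [7]. Without covariates, the effect of atoms and infinite variance on sample expectiles is described in [8]. Extreme levels are usually studied under a heavy-tail model: see [9] for expectile-based shortfalls and [10,11] for related risk measures with functional covariates.

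The functional kNN method was analyzed in [12]. Uniformity in the number of neighbors was obtained in [13], and for expectiles in [14]. For the kNN empirical measure and for recent results in metric spaces, see [15,16].

Our notion of optimality comes from another line of work. Donoho and Liu [17] described minimax rates by a Hellinger modulus, and Cai and Low [18] used the hardest two-point problem as a benchmark for each individual parameter. Attainability is known for linear functionals, and for functionals whose sublevel and superlevel sets are finite unions of convex sets [19]. The closest results concern the mean: the analysis of trimming in [20], and the law-by-law bounds of Dang, Lee, Song and Valiant [21]. The quantity $\kappa_\varepsilon$ below is a variant of the error function of [21], and our restriction on the tails of the alternatives is inspired by that paper. The expectile shortfall differs from the mean in being nonlinear, and discontinuous at laws with an atom at the threshold.

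The contributions are as follows.

1. Under Hellinger–Hölder smoothness and a finite mean, one trimmed kNN estimator attains the two-point benchmark, up to constants, for every conditional law and all levels at once (Theorem 1). The key fact is that the estimate is *exactly* the shortfall of a law that is Hellinger-close to the true one and has tails at most twice as heavy.
2. When enough mass lies on each side of the threshold, the benchmark is given by an explicit three-term formula with absolute constants (Theorem 2).
3. Under smoothness conditions of the type used in [1], rate (1) holds at almost every level, uniformly in $k$, with a second moment only. No continuity in the threshold, regular variation of small balls or entropy condition is needed (Theorem 3 and Corollary 1). With exponential moments, this also holds without trimming.

To our knowledge, no law-by-law result of this kind is available for the expectile shortfall, even without covariates.

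Section 2 defines the estimator. Sections 3 and 4 treat pointwise and UCNN convergence, and Section 5 evaluates the bounds in particular models. Section 6 concludes, and the lemmas are proved in Section 7.

## 2. Trimmed kNN Estimator of the Expectile Shortfall

Let $(A_i,B_i)$, $1\le i\le n$, $n\ge2$, be independent copies of $(A,B)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $Q_x$ be the law of $B$ given $A=x$, and fix $a\in\mathcal F$. We write $\nu f=\int f\,d\nu$.

For $p\in(0,1)$ put $\psi_t(y)=p(y-t)_+-(1-p)(t-y)_+$. If the law $\nu$ has a mean, then $t\mapsto\nu\psi_t$ decreases at a rate between $\min(p,1-p)$ and $1$. Its zero is the expectile $EXR_p(\nu)$. The expectile shortfall is

$$CEA_p(\nu)=\mathbb E[Y\mid Y>EXR_p(\nu)],\qquad Y\sim\nu,$$

with $CEA_p(\nu)=y$ if $\nu$ is the point mass at $y$. Our target is $CEA_p(a)=CEA_p(Q_a)$, and we write $EXR_p(a)=EXR_p(Q_a)$.

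Let $R_k$ be the $k$th smallest of the distances $d(a,A_i)$ and let $\mathbf F$ be a kernel. With $0/0=0$, set

$$v_i=\frac{\mathbf F(d(a,A_i)/R_k)}{\sum_j\mathbf F(d(a,A_j)/R_k)},\qquad \widehat\nu_k=\sum_iv_i\delta_{B_i},\qquad \bar Q_k=\sum_iv_iQ_{A_i}.$$

Choose numbers $\varepsilon_k$, which may depend on the covariates, such that

$$\varepsilon_k\ge\varepsilon_k^0:=\sqrt{6\ln n/(c_Fk)},\tag{2}$$

where $c_F$ is the constant in (P2) below. Remove mass $900\min(\varepsilon_k,1/100)^2$ from each end of $\widehat\nu_k$, splitting atoms if necessary, and normalize. Call the resulting law $\widetilde\nu_k$. The estimator is

$$\widehat{CEA}_{p,k}(a)=CEA_p(\widetilde\nu_k).$$

The statistic used in [1] is $\int y\mathbb 1_{\{y>EXR_p(\widehat\nu_k)\}}d\widehat\nu_k$. It is not divided by the exceedance frequency, so it estimates $\mathbb E[B\mathbb 1_{\{B>EXR_p(a)\}}\mid A=a]$. Theorem 3 covers this unnormalized version too.

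## 3. Pointwise Convergence

For finite measures let $H^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$. Let $\mathcal U(Q,\varepsilon)$ be the set of laws $P$ such that $H(P,Q)\le\varepsilon$ and

$$P(t,\infty)\le2Q(t,\infty),\qquad P(-\infty,t)\le2Q(-\infty,t)\qquad\text{for all }t.$$

For such $P$, we have $Pf\le2Qf$ for every nonnegative monotone $f$. If $Q$ has a mean, its local modulus is

$$\omega_p(Q,\varepsilon)=\sup_{P\in\mathcal U(Q,\varepsilon)}|CEA_p(P)-CEA_p(Q)|\in[0,\infty].$$

We use the following standard facts. $H$ is a metric and does not increase under measurable maps. $H^2$ is jointly convex and subadditive. It is at most the sum of the two total masses and, for probabilities, at most the Kullback–Leibler divergence $KL$. Also $|\sqrt{\rho(E)}-\sqrt{\rho'(E)}|\le H(\rho,\rho')$ for every set $E$.

Writing $\sqrt{dP}=\sqrt{dQ}+(\sqrt{dP}-\sqrt{dQ})$ and squaring gives, for bounded $f$ and $H=H(P,Q)$,

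$$|Pf-Qf|\le2H\sqrt{Qf^2}+H^2\sup|f|,\tag{3}$$

$$Pf\le2Qf+2H^2\sup f\qquad\text{if }f\ge0.\tag{4}$$

Put $\varphi(r)=\mathbb P(d(a,A)\le r)$ and $\varphi^{-1}(u)=\inf\{r\ge0:\varphi(r)\ge u\}$. The hypotheses are:

**(P1)** $\varphi(r)>0$ for every $r>0$.

**(P2)** $\mathbf F$ is measurable and $c_F\mathbb 1_{[0,1]}\le\mathbf F\le\mathbb 1_{[0,1]}$ for some $c_F>0$.

**(P3)** $Q_a$ has a finite mean, and $H(Q_x,Q_a)\le d(a,x)^b$ for all $x$, where $b>0$.

*Comments on the hypotheses.* (P1) and (P2) are the support and kernel conditions of [1], with the kernel rescaled. A Hölder constant in (P3) can be absorbed into $d$. The law $Q_a$ may be discrete, singular or of infinite variance. Smoothness conditions closer to those of [1] are treated in Section 4.

Define
$$r_n=\inf\{r>0:n\varphi(r)r^{2b}\ge\ln n\},\qquad\delta_n=r_n^b.$$
By (P1), $\delta_n\to0$. If $\varphi(r)\asymp r^\tau$, then $\delta_n\asymp(\ln n/n)^{b/(2b+\tau)}$, which is the best value of (1).

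**Theorem 1.** *Assume (P1)–(P3) and take $\varepsilon_k=R_k^b+\varepsilon_k^0$.*

*(i) Outside an event of probability at most $4n^{-3}$, for all $p\in(0,1)$ and all $k$ with $\varepsilon_k\le1/100$,*
$$|\widehat{CEA}_{p,k}(a)-CEA_p(a)|\le\omega_p(Q_a,75\varepsilon_k).$$

*(ii) Let $\hat k$ minimize $\varepsilon_k$. For $n\ge n_0(\varphi,b,c_F)$, outside an event of probability at most $5n^{-3}$, for all $p\in(0,1)$,*
$$|\widehat{CEA}_{p,\hat k}(a)-CEA_p(a)|\le\omega_p\big(Q_a,450c_F^{-1/2}\delta_n\big).$$

*(iii) Let $n\ge2$ and $p\in(0,1)$, let $Q$ be any law with a mean, and let $z<\omega_p(Q,\delta_n/2)$. There are two models satisfying (P3) with the given law of $A$, one with $Q_a=Q$ and one with $Q_a\in\mathcal U(Q,\delta_n/2)$, such that every estimator $T$ satisfies, in at least one of them,*
$$\mathbb P\big(|T-CEA_p(a)|\ge z/2\big)\ge\tfrac14n^{-1/2}.$$

The probabilities in (ii) are summable and those in (iii) are not. In this two-point sense, the modulus at a radius of order $\delta_n$ is the best a.co. accuracy at each law and level. The level may depend on $n$.

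**Proof of Theorem 1.** We rely on three lemmas.

**Lemma 1.** *Assume (P2) and (2). Outside an event of probability at most $4n^{-3}$, for every $k$ with $\varepsilon_k\le1/100$ and every $t\in\mathbb R$, there is a compactly supported law $P$ such that:*

*(a) $P$ and $\widetilde\nu_k$ have the same mass and the same first moment on each of $(-\infty,t]$ and $(t,\infty)$;*

*(b) $P\in\mathcal U(Q,75\varepsilon_k)$ for every law $Q$ with $H(Q,\bar Q_k)\le\varepsilon_k$.*

**Lemma 2.** *For $k\le n/2$, we have $\mathbb P(R_k>\varphi^{-1}(2k/n))\le e^{-k/4}$.*

**Lemma 3.** *Let $H(P,Q)\le\delta_n/2$. In model 0, let $Q_x=Q$ for all $x$. In model 1, let $Q_x=P$ if $d(a,x)<r_n$ and $Q_x=Q$ otherwise. The two error probabilities of any test between these models sum to at least $n^{-1/2}/2$.*

By convexity, $H(Q_a,\bar Q_k)\le R_k^b\le\varepsilon_k$. Apply Lemma 1 with $t=EXR_p(\widetilde\nu_k)$. By (a), $P\psi_t=\widetilde\nu_k\psi_t=0$, so $EXR_p(P)=t$. By (a) again,
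$$\widehat{CEA}_{p,k}(a)=CEA_p(P).$$
Now (b) gives (i).

For (ii), let $k_0=\lfloor\ln n/(2\delta_n^2)\rfloor$, so that $k_0/\ln n\to\infty$. Right-continuity gives $n\varphi(r_n)\ge2k_0$. By Lemma 2, for large $n$ we have $R_{k_0}\le r_n$ with probability at least $1-n^{-3}$. On that event,
$$\varepsilon_{\hat k}\le\varepsilon_{k_0}\le(1+\sqrt{24/c_F})\,\delta_n\le6c_F^{-1/2}\delta_n,$$
and (i) applies.

For (iii), choose $P\in\mathcal U(Q,\delta_n/2)$ with $|CEA_p(P)-CEA_p(Q)|>z$. Both models of Lemma 3 satisfy (P3). Apply that lemma to the test that selects the model whose shortfall is closer to $T$. □

We now compute the modulus. Write an integrable variable as $Z=z(U)$, where $z$ is its quantile function and $U$ is uniform on $(0,1)$. For $0<\varepsilon\le1/2$, let $Z^\circ$ be $Z$ clipped to $[z(\varepsilon^2),z(1-\varepsilon^2)]$, and put
$$\kappa_\varepsilon(Z)=\varepsilon\,\mathrm{sd}(Z^\circ)+\mathbb E|Z-Z^\circ|.$$

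For a nondegenerate integrable $Y\sim Q$, write
$$S(t)=Q(t,\infty),\quad M(t)=\mathbb E[Y\mid Y>t],\quad e=EXR_p(Q),\quad s=S(e),\quad m=M(e).$$
The function $M$ is nondecreasing. We denote its analogue under a law $P$ by $M_P$. Let $I(u)$ be the largest interval containing $e$ on which $|Q\psi_t|\le u\,\kappa_\varepsilon(\psi_t(Y))$, and set

$$\Gamma(u)=\sup_{t\in I(u)}|M(t)-m|+\kappa_{\varepsilon/\sqrt s}(Y\mid Y>e)+\frac{\varepsilon^2}{s}(m-e).$$

The three terms account for the uncertainty in the threshold, the estimation of the mean of the exceedances, and undetectable mass just above the threshold.

**Theorem 2.** *Let $Q$ be nondegenerate with a finite mean, $p\in(0,1)$ and $0<\varepsilon\le1/2$. If $S(t)\ge4\varepsilon^2$ on $I(3)$ and $1-s\ge\varepsilon^2$, then*
$$\tfrac18\,\Gamma(1/3)\le\omega_p(Q,\varepsilon)\le300\,\Gamma(3).$$

**Proof of Theorem 2.** Let $\Gamma_0$ be the sum of the last two terms of $\Gamma$. We use two lemmas.

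**Lemma 4.** *Let $Y\sim Q$, let $h$ be continuous, nondecreasing and $Q$-integrable, and let $0<\varepsilon\le1/2$.*

*(a) $|Ph-Qh|\le3\kappa_\varepsilon(h(Y))$ for all $P\in\mathcal U(Q,\varepsilon)$.*

*(b) There is a nondecreasing $g$ with $|g|\le2/3$, $Qg=0$, $Qg^2\le\varepsilon^2$ and $Q(gh)\ge\kappa_\varepsilon(h(Y))/3$. Both laws $(1\pm g)Q$ belong to $\mathcal U(Q,\varepsilon)$.*

**Lemma 5.** *If $s\ge4\varepsilon^2$ and $P\in\mathcal U(Q,\varepsilon)$, then $|M_P(e)-m|\le16\Gamma_0$.*

*Upper bound.* Let $P\in\mathcal U(Q,\varepsilon)$ and $t=EXR_p(P)$. For $u$ between $e$ and $t$, the numbers $Q\psi_u$ and $P\psi_u$ have opposite signs. Lemma 4(a) therefore gives $t\in I(3)$, and so $P(t,\infty)\ge(\sqrt{S(t)}-\varepsilon)^2\ge S(t)/4$.

Suppose first that $t<e$. Then $M_P(t)\le M_P(e)\le m+16\Gamma_0$. Since $Q[(m-y)\mathbb 1_{(t,e]}]=S(t)(m-M(t))$, inequality (4) gives
$$P(t,\infty)(m-M_P(t))\le16\Gamma_0P(e,\infty)+2S(t)(m-M(t))+2\varepsilon^2(m-t).$$
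Moreover,
$$p(e-t)s/4\le p\,P(y-t)_+=(1-p)P(t-y)_+\le2(1-p)Q(e-y)_+=2ps(m-e).$$
Hence $m-t\le9(m-e)$, and $m-M_P(t)\le88\Gamma_0+8(m-M(t))$.

Suppose next that $t\ge e$. Then $M_P(t)\ge M_P(e)\ge m-16\Gamma_0$. To bound $M_P(t)$ from above, put $G=Q[(m-y)\mathbb 1_{(e,t]}]=S(t)(M(t)-m)$ and distinguish three cases.

- If $t\ge m$, then $M_P(t)-t=P(y-t)_+/P(t,\infty)\le8(M(t)-t)$. Thus $M_P(t)-m\le8(M(t)-m)$.
- If $t<m$ and $S(t)\ge s/2$, then (4) and $P(e,\infty)\le2s$ give $P(t,\infty)(M_P(t)-m)\le32s\Gamma_0+2G+2\varepsilon^2(m-e)$. Thus $M_P(t)-m\le272\Gamma_0+8(M(t)-m)$.
- If $t<m$ and $S(t)<s/2$, then $G\ge(m-t)S(t)$, so $Q(y-m)_+=G+Q[(m-y)\mathbb 1_{(t,m]}]\le2G$. Thus $M_P(t)-m\le P(y-m)_+/P(t,\infty)\le16(M(t)-m)$.

Since $CEA_p(P)=M_P(t)$, the upper bound follows.

*Lower bound.* Write $\omega=\omega_p(Q,\varepsilon)$. Let $t\in I(1/3)$ with $t>e$. Take $g$ from Lemma 4(b) for $h=\psi_t$, and put $P=(1+g)Q$. Then $P\psi_t\ge0$, so $EXR_p(P)\ge t$. Because $g$ is nondecreasing, Chebyshev's covariance inequality gives $CEA_p(P)\ge M_P(t)\ge M(t)$. For $t<e$, the law $(1-g)Q$ gives the reverse inequalities. The first term of $\Gamma(1/3)$ is therefore at most $\omega$.

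Next apply Lemma 4(b) to the law of $Y$ given $Y>e$, with $h(y)=y$ and radius $\varepsilon/\sqrt s$. The law $P=(1+g\mathbb 1_{(e,\infty)})Q$ belongs to $\mathcal U(Q,\varepsilon)$ and has $P\psi_e\ge0$. Hence
$$CEA_p(P)\ge M_P(e)\ge m+\tfrac13\kappa_{\varepsilon/\sqrt s}(Y\mid Y>e),$$
and the second term is at most $3\omega$.

Finally, let $\theta=\varepsilon^2/2$ and $P=(1-\theta)Q+\theta\delta_y$, with $y>e$ so close to $e$ that $S(y)\ge\theta$. Since also $1-s\ge\theta$, we have $P\in\mathcal U(Q,\varepsilon)$. Its expectile lies in $(e,y)$, because $P\psi_e>0>P\psi_y$. As $y\downarrow e$,
$$m-CEA_p(P)\longrightarrow\frac{\theta(m-e)}{(1-\theta)s+\theta}\ge\frac{\varepsilon^2(m-e)}{4s}.$$
The third term is thus at most $4\omega$. □

## 4. UCNN Convergence

We return to the setting of [1]. In this section $\varepsilon_k=\varepsilon_k^0$, so the estimator does not use $b$, and (P3) is not assumed. Let $Q_a$ be nondegenerate. Fix $[p_1,p_2]\subset(0,1)$ and a compact interval $J$ whose interior contains $EXR_p(a)$ for all $p\in[p_1,p_2]$. Put
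$$G_1(t,x)=Q_x(t-y)_+,\qquad G_2(t,x)=Q_x(y-t)_+,\qquad S(t,x)=Q_x(t,\infty).$$
In the following assumptions, $L$ is a constant and $x$ ranges over a fixed ball around $a$.

**(U1)** $Q_x|y|^\beta\le L$ for some $\beta\in(1,2]$.

**(U2)** For $t\in J$, $j=1,2$ and $u=L\,d(a,x)^b$,
$$|G_j(t,x)-G_j(t,a)|\le u,\qquad S(t+u,a)-u\le S(t,x)\le S(t-u,a)+u.$$

**(U3)** $k_{1,n}/\ln n\to\infty$ and $k_{2,n}/n\to0$.

*Comments on the hypotheses.* (U2) requires no continuity of $S$ in $t$. It holds in every model $B=\mu(A)+\sigma(A)\xi$ with $b$-Hölder functions $\mu$ and $\sigma>0$ and independent integrable noise $\xi$.

The regularity condition stated in [1] concerns only $CE(t,x)=G_2(t,x)+tS(t,x)$ near the expectile. By itself it cannot control the expectile, since moving mass within the region to the left of $J$ leaves $CE$ unchanged on $J$. The proof of Lemma 2 in [1] also needs $G_1$ and $G_2$ to be Hölder in $x$. These conditions together imply (U2) when $0\notin J$.

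Set
$$\delta_{n,k}=\varphi^{-1}(2k/n)^b+(\ln n/k)^{1-1/\beta}.$$

**Theorem 3.** *Assume (P1), (P2) and (U1)–(U3). There is a constant $C$ such that, outside events with summable probabilities, for all $k\in[k_{1,n},k_{2,n}]$ and all $p\in[p_1,p_2]$,*
$$|\widehat{CEA}_{p,k}(a)-CEA_p(a)|\le C\delta_{n,k}+C\,Q_a\{y:|y-EXR_p(a)|\le C\delta_{n,k}\}.\tag{5}$$
*The same bound holds for the unnormalized version, with the last term multiplied by $|EXR_p(a)|$. If (U1) is strengthened to $Q_xe^{2|y|/L}\le L$, both statements also hold for the untrimmed law $\widehat\nu_k$, with $\beta=2$.*

**Proof of Theorem 3.** By Lemma 2 and (U3), we may assume that $R_k\le\varphi^{-1}(2k/n)$ throughout the range of $k$. These radii tend to zero by (P1). The stochastic error is controlled by the next lemma.

**Lemma 6.** *Under the assumptions of Theorem 3, outside events with summable probabilities,*
$$|\widetilde\nu_kf-\bar Q_kf|\le C(\ln n/k)^{1-1/\beta}$$
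*for all $k\in[k_{1,n},k_{2,n}]$, all $t\in J$ and $f\in\{(y-t)_+,(t-y)_+,\mathbb 1_{\{y>t\}}\}$. Under the exponential moment condition, this also holds for $\widehat\nu_k$ with $\beta=2$.*

Let $\nu$ be $\widetilde\nu_k$ or $\widehat\nu_k$, as appropriate. Write $\delta=\delta_{n,k}$, $e=EXR_p(a)$ and $\hat e=EXR_p(\nu)$. Lemma 6 and (U2) give $|\nu\psi_e|\le C\delta$. Hence $|\hat e-e|\le C\delta$, and $\hat e\in J$ for large $n$. Using them again, and the fact that $G_2$ is 1-Lipschitz in $t$, we get
$$|\nu(y-\hat e)_+-G_2(e,a)|\le C\delta,$$
$$S(e+C\delta,a)-C\delta\le\nu(\hat e,\infty)\le S(e-C\delta,a)+C\delta.$$
The lower bound in the last line stays away from zero, because $S(\cdot,a)$ is right-continuous and positive at $EXR_{p_2}(a)$. The claims follow from
$$CEA_p(\nu)=\hat e+\frac{\nu(y-\hat e)_+}{\nu(\hat e,\infty)},\qquad \nu[y\mathbb 1_{\{y>\hat e\}}]=\nu(y-\hat e)_++\hat e\,\nu(\hat e,\infty).\qquad\square$$

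If $CE(\cdot,a)$ is Lipschitz, as in [1], the unnormalized bound is $O(\delta_{n,k})$ at every level. For $\beta=2$ and $\varphi$ regularly varying with positive index, this is rate (1). The next result shows that the Lipschitz condition is unnecessary at almost every level. As usual, $X_n=O_{a.co.}(1)$ means that $\sum_n\mathbb P(|X_n|>C)<\infty$ for some $C$.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\mathcal E_{p,k}$ be the absolute error of any estimator covered by that theorem, and let $0<\gamma\le1$. For all $p\in[p_1,p_2]$ outside a set of zero $\gamma$-dimensional Hausdorff measure,*
$$\sup_{k_{1,n}\le k\le k_{2,n}}\delta_{n,k}^{-\gamma}\,\mathcal E_{p,k}=O_{a.co.}(1).$$
*In particular, the full rate $\delta_{n,k}$ holds at Lebesgue-almost every level. Moreover,*
$$\sup_{k_{1,n}\le k\le k_{2,n}}\delta_{n,k}^{-1}\int_{p_1}^{p_2}\mathcal E_{p,k}\,dp=O_{a.co.}(1).$$

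**Proof.** For a finite measure $Q_a$, the set of $t$ with $\limsup_{r\downarrow0}r^{-\gamma}Q_a[t-r,t+r]=\infty$ has zero $\gamma$-dimensional Hausdorff measure ([22], Proposition 4.9). The map $t\mapsto G_1(t,a)/(G_1(t,a)+G_2(t,a))$ is Lipschitz on $J$ and sends $EXR_p(a)$ to $p$. It preserves such null sets, so (5) gives the first claim.

The same map shows that, for each $y$, the set $\{p\in[p_1,p_2]:|EXR_p(a)-y|\le r\}$ has length at most $Cr$. Integrating (5) and applying Fubini's theorem gives the second claim. □

## 5. Analysis of Particular Models

We use the notation of Theorem 2.

### 5.1. Arbitrary Laws at a Fixed Level

**Corollary 2.** *Fix $p\in(0,1)$ and a nondegenerate law $Q$ with a mean. Put*
$$\Lambda(u)=Q\{y:|y-e|\le u\kappa_\varepsilon(Y)\}+\kappa_{\varepsilon/\sqrt s}(Y\mid Y>e)+\varepsilon^2.$$
*There is $C=C(Q,p)$ such that $\Lambda(1/C)/C\le\omega_p(Q,\varepsilon)\le C\Lambda(C)$ for all small $\varepsilon$.*

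**Proof.** The slopes of $\psi_t$ are $p$ and $1-p$. Hence $\kappa_\varepsilon(\psi_t(Y))\asymp\kappa_\varepsilon(Y)$ and $|Q\psi_t|\asymp|t-e|$, uniformly in $t$. The intervals $I(1/3)$ and $I(3)$ therefore extend a distance of order $\kappa_\varepsilon(Y)$ on each side of $e$.

Integrability gives $\varepsilon^2\max|Y^\circ|\to0$ and $\mathbb E|Y-Y^\circ|\to0$, so $\kappa_\varepsilon(Y)\to0$. The conditions of Theorem 2 thus hold for small $\varepsilon$. Finally, $|M(t)-m|\asymp|S(t)-s|$ for $t$ near $e$. □

If $Z$ has finite variance, then $\kappa_\varepsilon(Z)/\varepsilon\to\mathrm{sd}(Z)$. So, if $Q$ has finite variance and its exceedances are nondegenerate, the modulus has order $\varepsilon+Q[e-C\varepsilon,e+C\varepsilon]$, with different constants in the upper and lower bounds.

In this case the two models of Theorem 1(iii) satisfy (U1) with $\beta=2$ and (U2), with constants independent of $n$; see (10) below. Hence neither term of (5) can be reduced at the number of neighbors $k_0$ used in the proof of Theorem 1. If $Q[e-r,e+r]\asymp r^\gamma$ with $0<\gamma\le1$, the optimal two-point rate is $\delta_n^\gamma$. If $Q$ has an atom at $e$, the modulus does not tend to zero.

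### 5.2. Levels Close to One

Let $Q$ be the generalized Pareto law with shape $\xi<1$, so that $S(t)=(1+\xi t)_+^{-1/\xi}$ for $t\ge0$, read as $\exp(-t)$ if $\xi=0$. Define
$$g_\xi(z)=\begin{cases}z,&\xi<1/2,\\ z\sqrt{\ln(1/z)},&\xi=1/2,\\ z^{2-2\xi},&1/2<\xi<1.\end{cases}$$

**Corollary 3.** *There is $C=C(\xi)$ such that, uniformly in $p\in[1/2,1)$ and $\varepsilon^2\le s/C$,*
$$\omega_p(Q,\varepsilon)\asymp(m-e)\,g_\xi(\varepsilon/\sqrt s).$$

**Proof.** Given $Y>t$, the variable $Y-t$ has the law of $\sigma_tY$, where $\sigma_t=1+\xi t$. Thus $M(t)=t+\sigma_t/(1-\xi)$. Let $y_z$ be the quantile of order $1-z^2$. Direct integration gives, for small $z$,
$$\kappa_z(Y)\asymp z\sqrt{\mathbb E\min(Y,y_z)^2}+\mathbb E(Y-y_z)_+\asymp g_\xi(z).$$
With $z=\varepsilon/\sqrt s$, it follows that $\Gamma_0\asymp\sigma_eg_\xi(z)$.

Since $e\ge\mathbb EY=1/(1-\xi)$, we have $\sigma_e\le e$. On the interval $|t-e|\le\sigma_e/(2+2|\xi|)$, we then have $t\ge e/2$, $\sigma_t\asymp\sigma_e$ and $S(t)\asymp s$. On this interval $|Q\psi_t|\ge s|t-e|/C$, and the last display gives $\kappa_\varepsilon((Y-t)_+)\le Cs\sigma_eg_\xi(z)$.

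The identity $(1-p)Q(e-y)_+=ps(m-e)$ gives $1-p\le Cs\sigma_e$. Since $\psi_t=(1-p)(y-t)+(2p-1)(y-t)_+$,
$$\kappa_\varepsilon(\psi_t(Y))\le(1-p)\kappa_\varepsilon(Y)+\kappa_\varepsilon((Y-t)_+)\le Cs\sigma_eg_\xi(z).$$
For small $z$, the interval $I(3)$ therefore lies within $C\sigma_eg_\xi(z)$ of $e$. Theorem 2 applies, and its first term is $O(\sigma_eg_\xi(z))$ because $M$ is affine. □

Under the assumptions of Theorem 1 with $Q_a=Q$, the error is thus $o(m-e)$ uniformly over the levels $p\ge1/2$ for which $s/\delta_n^2\to\infty$. As $p\to1$, the mass $s$ has order $1-p$ if $\xi>0$, order $(1-p)\ln(1/(1-p))$ if $\xi=0$, and order $(1-p)^{1/(1-\xi)}$ if $\xi<0$.

## 6. Conclusions and Prospects

Under Hellinger–Hölder smoothness, rate (1) is the radius of a set of laws that the data cannot reliably separate. The attainable error is the oscillation of the expectile shortfall over that set, and a trimmed kNN estimator attains it, up to constants, for every integrable law and at all levels. Rate (1) itself is the case where this oscillation is proportional to the radius.

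The numerical constants, including the trimming constant, have not been optimized and are too large for ordinary sample sizes. Theorem 1 uses the smoothness to choose the trimming and the number of neighbors, and we do not settle how far this can be avoided. Dependent observations and uniformity in the target curve also remain open.

## 7. Proofs of the Intermediate Results

**Proof of Lemma 1.** Condition on the covariates and fix $k$ with $\varepsilon=\varepsilon_k\le1/100$. Put $\eta=900\varepsilon^2\le0.09$ and $k'=c_Fk$. Then $k'v_i\le1$ and $k'\varepsilon^2\ge6\ln n$.

*Step 1: reduction to the unit interval.* Let $q$ be the quantile function of $\bar Q_k$ and let $\lambda$ be Lebesgue measure on $(0,1)$. With auxiliary independent uniform variables $V_i$, define
$$U_i=\bar Q_k(-\infty,B_i)+V_i\bar Q_k\{B_i\}.$$
This is the distributional transform [23]. Applied to a variable with law $\bar Q_k$, it produces a uniform variable and is inverted by $q$. Thus the $U_i$ are independent, $\sum_iv_i\,\mathrm{law}(U_i)=\lambda$, and $q(U_i)=B_i$ almost surely whenever $v_i>0$. Put $\widehat\lambda=\sum_iv_i\delta_{U_i}$.

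For $0\le\theta\le1$, convexity gives $\exp(\theta h)\le1+\theta(\exp h-1)$. Hence $\mathbb E\exp(k'\widehat\lambda h)\le\exp\{k'\lambda(\exp h-1)\}$ for each fixed function $h$ that is bounded below. By Markov's inequality, with probability at least $1-n^{-6}$,
$$\widehat\lambda h<\lambda(\exp h-1)+\varepsilon^2.\tag{6}$$

*Step 2: one interval.* Divide $(0,1]$ into the cells $((j-1)/N,j/N]$, where $N=\lceil\varepsilon^{-2}\rceil\le n$. A *grid interval* is a union of consecutive cells. Let $K$ be a grid interval of length $\ell$.

Take $z=(\sqrt\ell\pm\varepsilon)^2$, using the minus sign only if $\sqrt\ell>\varepsilon$. Then $z\ln(z/\ell)\ge2z-2\sqrt{z\ell}=z-\ell+\varepsilon^2$. Applying (6) to $h=\ln(z/\ell)\mathbb 1_K$ for these values of $z$ gives
$$\Big|\sqrt{\widehat\lambda(K)}-\sqrt\ell\Big|\le\varepsilon.\tag{7}$$

Suppose that $K$ contains neither end cell, so that $q$ is bounded on $K$. We claim that, after at most two more applications of (6), there is a measure $\rho_K$ on $K$ with
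$$\rho_K(K)=\widehat\lambda(K),\qquad\rho_Kq=\widehat\lambda(q\mathbb 1_K),\qquad H^2(\rho_K,\lambda|_K)\le9\varepsilon^2.\tag{8}$$

If $\ell<2\varepsilon^2$, take $\rho_K=\widehat\lambda|_K$. By (7), the two masses sum to at most $9\varepsilon^2$.

Otherwise, put $\gamma=2\varepsilon^2/\ell\le1$ and let $\pi_0$ be uniform on $K$. As in the Cramér–Chernoff method, consider the tilted laws $d\pi_\theta\propto\exp(\theta q)\,d\pi_0$, $\theta\ge0$. The divergence $KL(\pi_\theta\|\pi_0)$ is continuous in $\theta$ and vanishes at zero. There are two cases.

- The divergence equals $\gamma$ at some $\theta>0$. Put $\pi^+=\pi_\theta$ and $h=\theta(q-\pi^+q)\mathbb 1_K$. Then $\lambda(\exp h-1)=\ell(\exp(-\gamma)-1)\le-\varepsilon^2$, so (6) gives $\widehat\lambda h<0$.
- The divergence stays below $\gamma$. Let $q^*$ be the essential supremum of $q$ on $K$. For every $\vartheta>0$, we have $\gamma\ge KL(\pi_\theta\|\pi_0)\ge\vartheta\,\pi_\theta q-\ln\pi_0\exp(\vartheta q)$. Letting $\theta\to\infty$ and then $\vartheta\to\infty$ shows that $\pi_0\{q=q^*\}\ge\exp(-\gamma)$. Put $\pi^+=\pi_0(\cdot\mid q=q^*)$.

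In both cases, $KL(\pi^+\|\pi_0)\le\gamma$ and $\widehat\lambda(q\mathbb 1_K)\le\widehat\lambda(K)\,\pi^+q$. The same argument for $-q$ gives a law $\pi^-$ satisfying the reverse inequality. Some mixture $\pi$ of $\pi^+$ and $\pi^-$ gives equality, and $KL(\pi\|\pi_0)\le\gamma$ by convexity. For $\rho_K=\widehat\lambda(K)\pi$,
$$H(\rho_K,\lambda|_K)\le H(\rho_K,\ell\pi)+H(\ell\pi,\ell\pi_0)\le\varepsilon+\sqrt{\ell\gamma}\le3\varepsilon.$$
This proves (8).

There are at most $n$ values of $k$ and at most $n^2$ grid intervals for each. Thus (7) and (8) hold for all of them outside an event of probability at most $4n^{-3}$. The rest of the proof is deterministic.

*Step 3: construction of $P$.* Remove mass $\eta$ from each end of $\widehat\lambda$ and call the remainder $\widetilde\lambda$. Since $q$ is nondecreasing, the image of $\widetilde\lambda$ under $q$ is $(1-2\eta)\widetilde\nu_k$.

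Let $u_-$ and $u_+$ be the extreme points of the support of $\widetilde\lambda$. Then $\widetilde\lambda=\widehat\lambda$ on $(u_-,u_+)$. Also $\widehat\lambda(0,u_-)\le\eta\le\widehat\lambda(0,u_-]$, and likewise at the upper end. Rounding to the grid and using (7), we obtain
$$28\varepsilon\le\sqrt{u_-}\le32\varepsilon,\qquad28\varepsilon\le\sqrt{1-u_+}\le32\varepsilon.\tag{9}$$

Given $t$, put $u_0=\bar Q_k(-\infty,t]$, so that $q(u)\le t$ exactly when $u\le u_0$. Let $K_1$ and $K_2$ be the unions of the cells contained in $(u_-,u_+)\cap(0,u_0]$ and in $(u_-,u_+)\cap(u_0,1)$, respectively. Either may be empty, in which case its measure $\rho_{K_j}$ is zero.

The set $E=[u_-,u_+]\setminus(K_1\cup K_2)$ is covered by three cells. Hence $\lambda(E)\le3\varepsilon^2$ and, by (7), $\widehat\lambda(E)\le12\varepsilon^2$. Define
$$\rho=\rho_{K_1}+\rho_{K_2}+\widetilde\lambda|_E,$$
and let $P$ be the image of $\rho/(1-2\eta)$ under $q$. Property (a) follows from (8). By subadditivity,
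$$H^2(\rho,\lambda|_{[u_-,u_+]})\le(9+9+15)\varepsilon^2\le(6\varepsilon)^2.$$

*Step 4: proof of (b).* Let $H(Q,\bar Q_k)\le\varepsilon$. The triangle inequality and (9) give
$$H(P,Q)\le\big(1-\sqrt{1-2\eta}\big)+6\varepsilon+32\sqrt2\,\varepsilon+\varepsilon\le75\varepsilon,$$
since the first term is at most $2\eta\le18\varepsilon$.

Suppose that $P(y,\infty)>0$. Then $q(u_+)>y$, so $\bar Q_k(y,\infty)\ge1-u_+$. By (9), $\sqrt{Q(y,\infty)}\ge27\varepsilon$. Therefore
$$\sqrt{(1-2\eta)P(y,\infty)}\le\sqrt{\bar Q_k(y,\infty)}+6\varepsilon\le\sqrt{Q(y,\infty)}+7\varepsilon\le\tfrac{34}{27}\sqrt{Q(y,\infty)}.$$
Since $(34/27)^2/0.82<2$, the upper tail condition holds. The lower tail is treated in the same way, using $u_-$. □

**Proof of Lemma 2.** The number of covariates within distance $\varphi^{-1}(2k/n)$ of $a$ is binomial with mean $\mu\ge2k$. By Chernoff's bound, it falls below $\mu/2$ with probability at most $\exp(-\mu/8)$. □

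**Proof of Lemma 3.** By the definition of $r_n$, we have $n\,\mathbb P(d(a,A)<r_n)\,\delta_n^2\le\ln n$. The squared Hellinger distance between the two laws of one observation is therefore at most $\ln n/(4n)$, and their affinity is at least $1-\ln n/(8n)$.

By Le Cam's inequality ([24], Lemma 2.3), the sum of the error probabilities is at least half the squared affinity of the two sample laws. This is at least
$$\tfrac12\big(1-\ln n/(8n)\big)^{2n}\ge\tfrac12n^{-1/2}.\qquad\square$$

**Proof of Lemma 4.** Represent $Y$ as its quantile function evaluated at $U$, and put $Z=h(Y)$. Let $h^\circ$ be $h$ clipped to the interval defining $Z^\circ$, and put $\sigma=\mathrm{sd}(Z^\circ)$. The variable $Z^\circ$ takes each endpoint of this interval with probability at least $\varepsilon^2$. Hence $\sup|h^\circ-Qh^\circ|\le\sigma/\varepsilon$.

(a) Applying (3) to $h^\circ-Qh^\circ$ gives $|Ph^\circ-Qh^\circ|\le3\varepsilon\sigma$. The positive and negative parts of $h-h^\circ$ are monotone, so their $P$-integrals lie between zero and twice their $Q$-integrals. They contribute at most $\mathbb E|Z-Z^\circ|$.

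(b) Put
$$g_1=\mathbb 1_{\{U>1-\varepsilon^2\}}-\mathbb 1_{\{U<\varepsilon^2\}},\qquad g_2=\varepsilon(Z^\circ-\mathbb EZ^\circ)/\sigma,$$
with $g_2=0$ if $\sigma=0$. Both are centered, nondecreasing in $U$ and bounded by one in absolute value. Their $L^2$ norms are at most $\sqrt2\,\varepsilon$ and $\varepsilon$.

We have $\mathbb Eg_1Z\ge\mathbb E|Z-Z^\circ|$. Since $Z-Z^\circ$ is nondecreasing in $U$, we also have $\mathbb Eg_2Z\ge\mathbb Eg_2Z^\circ=\varepsilon\sigma$. Take $g(Y)=\mathbb E[g_1+g_2\mid Y]/3$. The last assertion follows from $(\sqrt{1\pm g}-1)^2\le g^2$ and $1\pm g\le2$. □

**Proof of Lemma 5.** Put $z=\varepsilon/\sqrt s\le1/2$. Let $P'$ and $Q'$ be $P$ and $Q$ conditioned on $(e,\infty)$. Nonzero vectors $f,f'$ in a normed space satisfy
$$\Big\|\frac{f}{\|f\|}-\frac{f'}{\|f'\|}\Big\|\le\frac{2\|f-f'\|}{\|f'\|}.$$
Applied to the square-root densities on $(e,\infty)$, this gives $H(P',Q')\le2z$. Since $P(e,\infty)\ge s/4$, the upper tails of $P'$ are at most eight times those of $Q'$.

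Let $y_1\le y_2$ be the quantiles of $Q'$ of orders $z^2$ and $1-z^2$. Write $y=y^\circ+(y-y_2)_+-(y_1-y)_+$, where $y^\circ$ is $y$ clipped to $[y_1,y_2]$. We bound the change in each of the three integrals when $Q'$ is replaced by $P'$.

As in Lemma 4, inequality (3) bounds the first change by $8z\,\mathrm{sd}_{Q'}(y^\circ)$. The second is at most $8Q'(y-y_2)_+$. On $(e,\infty)$, the third function is bounded by $y_1-e$, which is at most $2(m-e)$ by Markov's inequality. By (4), the third change is at most $Q'(y_1-y)_++16z^2(m-e)$. The sum is at most $16\Gamma_0$. □

**Proof of Lemma 6.** We first show that, if $Q|y|^\beta\le L$, $P\in\mathcal U(Q,\varepsilon)$ with $\varepsilon\le1$, and $|f(y)|\le C(1+|y|)$, then
$$|Pf-Qf|\le C'\varepsilon^{2-2/\beta}.\tag{10}$$
Put $T=\varepsilon^{-2/\beta}$. By (3), the part of $f$ on $\{|y|\le T\}$ contributes $O(\varepsilon T^{1-\beta/2}+\varepsilon^2T)$. By the tail conditions, the rest contributes $O(T^{1-\beta})$. Each of these terms has the order stated in (10).

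By Lemma 2, we may assume that the $k_{2,n}$ nearest covariates, including ties, lie in the ball where (U1) holds. Then $\bar Q_k|y|^\beta\le L$. For $t\in J$, the law $P$ of Lemma 1 belongs to $\mathcal U(\bar Q_k,75\varepsilon_k)$ and satisfies $Pf=\widetilde\nu_kf$ for the three functions considered. Inequality (10) gives the first claim.

Now assume the exponential moment condition. Apply (6) to $h=L^{-1}|q|\mathbb 1_{\{|q|>1/\varepsilon_k\}}$, for which
$$\lambda(\exp h-1)\le L\exp\big(-1/(L\varepsilon_k)\big)\le L^2\varepsilon_k.$$
Outside a further event of probability at most $n^{-5}$, we get $\widehat\nu_k[|y|\mathbb 1_{\{|y|>1/\varepsilon_k\}}]\le C\varepsilon_k$ for all $k$ in the range.

The part of $\widehat\nu_k$ removed by trimming has mass $1800\varepsilon_k^2$. Its first absolute moment is therefore at most $1800\varepsilon_k+C\varepsilon_k$. Since $\widetilde\nu_kf$ is bounded by the first claim, $|\widehat\nu_kf-\widetilde\nu_kf|\le C\varepsilon_k$. This proves the second claim. □
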